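# BOOSTING WITH LARGE DICTIONARIES UNDER STRONG MIXING: FINITE VC DIMENSION IS NOT ENOUGH

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent or $\beta$-mixing data, the number of predictors in multivariate $L_2$Boosting is irrelevant if they come from a class of finite Vapnik–Chervonenkis (VC) dimension. We show that this principle fails under strong ($\alpha$-) mixing. There are classes of VC dimension at most four for which no estimator is uniformly consistent, even without noise, when the covariates form an unknown reversible Markov chain with spectral gap arbitrarily close to one. Under any polynomial mixing rate, linear classification in $d$ dimensions with arbitrary labels needs at least $\exp(c\sqrt d)$ observations to reach excess risk below $1/(3\sqrt d)$, even if the covariate process is known. In the positive direction, finite Littlestone dimension gives a distribution-free uniform law of large numbers for stationary sequences under every mixing rate. For binary predictors from such a class, multivariate $L_2$Boosting is consistent with arbitrarily many predictors and $\exp(o(n))$ responses, assuming bounded $\ell_1$-norm, a sparse weight matrix and independent sub-Gaussian noise.

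*Key words and phrases:* $L_2$Boosting, Littlestone dimension, minimax lower bound, strong mixing, VC dimension.

## 1. Introduction

Lutz and Bühlmann (2006), extending Bühlmann (2006), asked how large the dimension of a sparse multivariate regression may be. They proved consistency of $L_2$Boosting in almost exponential dimension for independent data, and in polynomial dimension for strongly mixing autoregressions. Their passage to time series changes one step of the proof, a uniform law of large numbers.

In boosting, the predictors are often the outputs of a base procedure, for example all linear classifiers. Such a dictionary is huge, and its effective size for independent data is its VC dimension. We ask whether the passage to strongly mixing data remains possible at this level. Do the VC dimension and the mixing rate determine how many observations suffice?

Under the stronger assumption of $\beta$-mixing they do. See Nobel and Dembo (1993), Yu (1994) and Arcones and Yu (1994), Lozano, Kulkarni and Schapire (2006) for boosting, and Deb and Mukherjee (2024) for larger classes. The proofs couple distant observations with independent ones, which strong mixing does not permit on general spaces (Dehling (1983)). The theory for strong mixing therefore mostly uses finite classes or bracketing; see Andrews and Pollard (1994), Rio (2017), Scholze and Steland (2024) and the recent preprint arXiv:2612.26461. Vidyasagar (2003) discusses the difference between the two conditions, and Aldous and Vazirani (1995) and Gamarnik (2003) study learning from Markov chains. Adams and Nobel (2010) proved that VC classes satisfy the uniform law along every fixed ergodic process, but their theorem gives no sample size.

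We prove three results which, to our knowledge, are new.

1. VC dimension and strong mixing rate give no sample size at all, for any estimator, even under geometric mixing (Theorem 1).
2. The difficulty affects standard base procedures. Under polynomial mixing, linear classification admits no polynomial rate of convergence in dimension $C(\log n)^2$ (Theorem 2 and Corollary 1).
3. Littlestone dimension and strong mixing rate do give a sample size (Theorem 3). This yields consistency of boosting with no condition on the number of predictors (Corollary 2).

The lower bounds concern regression on exogenous covariates. They do not conflict with the autoregression theorem of Lutz and Bühlmann (2006).

## 2. Multivariate Regression with a Dictionary

Let $\{z_t\}_{t\in\mathbb Z}$ be strictly stationary with marginal law $P$. A *dictionary* is a set $\mathcal G=\{g_1,\dots,g_p\}$ of measurable functions with values $\pm1$. We observe $(z_t,\mathbf y_t)$, $t=1,\dots,n$, where

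$$\mathbf y_t=\mathbf f(z_t)+\mathbf e_t\in\mathbb R^q,\qquad f_k(z)=\sum_{j=1}^pB_{jk}g_j(z).\tag{2.1}$$

With $X_{tj}=g_j(z_t)$, this reads $\mathbf Y=\mathbf{XB}+\mathbf E$. All parts of the model may depend on $n$. Estimators are evaluated at a new point $z\sim P$, independent of the data.

### 2.1. Mixing

The strong mixing coefficient $\alpha(k)$ is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over $A\in\sigma(z_t;t\le0)$ and $A'\in\sigma(z_t;t\ge k)$. The coefficient $\beta(k)$ is the total variation distance between the joint law of these two $\sigma$-fields and the product law. Their maximal correlation is $\rho(k)$. Both $\beta(k)$ and $\rho(k)$ dominate $\alpha(k)$.

For countably many independent processes taken jointly, $\rho(k)$ is the supremum of the individual coefficients and $\alpha(k)$ is at most their sum (Bradley (2005, Theorem 5.1)).

### 2.2. Two dimensions

We identify two-valued functions with sets. For a class $\mathcal H$ of sets, write

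$$D_n(\mathcal H)=\sup_{h\in\mathcal H}|P_nh-Ph|,$$

where $P_n$ is the empirical measure of $z_1,\dots,z_n$.

The VC dimension of $\mathcal H$ is the largest size of a set on which $\mathcal H$ realizes all labelings. The Littlestone dimension $\operatorname{Ldim}\mathcal H$ is the largest depth of a complete binary tree, with points at its internal nodes, such that the labeling along each branch is realized in $\mathcal H$ (Littlestone (1988)). It lies between the VC dimension and $\log_2|\mathcal H|$. We put $\operatorname{Ldim}\emptyset=-1$.

For a countable class of VC dimension at most $v\ge1$ and independent data, $ED_n\le C\sqrt{v/n}$ (van der Vaart and Wellner (1996)). Coupling $z_k,z_{2k},\dots,z_{mk}$ with an independent sample and averaging over shifts gives, in general,

$$ED_n(\mathcal H)\le C\sqrt{v/m}+m\beta(k)+mk/n\qquad(m,k\ge1).\tag{2.2}$$

Under polynomial $\beta$-mixing, accuracy $\varepsilon$ thus requires a sample size polynomial in $v$ and $1/\varepsilon$.

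## 3. Multivariate $L_2$Boosting

Fix a positive definite working covariance $\boldsymbol\Gamma$, let $\boldsymbol\Omega=\boldsymbol\Gamma^{-1}$, and fix a step size $0<\nu\le1$. The algorithm of Lutz and Bühlmann (2006) is as follows.

*Step 1.* Set $\hat{\mathbf B}^{(0)}=\mathbf 0$ and $m=1$.

*Step 2.* Compute $\mathbf G=n^{-1}\mathbf X^T(\mathbf Y-\mathbf X\hat{\mathbf B}^{(m-1)})\boldsymbol\Omega$ and select $(j,k)$ maximizing $|G_{jk}|/\Omega_{kk}^{1/2}$. Obtain $\hat{\mathbf B}^{(m)}$ by adding $\nu G_{jk}/\Omega_{kk}$ to that entry.

*Step 3.* Increase $m$ by one and repeat Step 2.

Let $\hat{\mathbf f}^{(m)}$ be the corresponding fit. We call boosting *consistent* if, whenever $m_n\to\infty$ sufficiently slowly,

$$E_z\big[(\hat{\mathbf f}^{(m_n)}(z)-\mathbf f(z))^T\boldsymbol\Omega(\hat{\mathbf f}^{(m_n)}(z)-\mathbf f(z))\big]=o_P(1).$$

We use the following assumptions.

**(A1)** The $\mathbf e_t$ are i.i.d., centered and independent of $\{z_t\}$. Their components are sub-Gaussian with a common constant, and $\log q_n=o(n)$.

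**(A2)** $\sup_n\sum_{j,k}|B_{jk}|<\infty$.

**(A3)** $\sup_{n,k}\sum_l|\Omega_{kl}|<\infty$ and $\inf_{n,k}\Omega_{kk}>0$.

Assumptions (A2) and (A3) are those of Lutz and Bühlmann (2006), and the next statement is essentially their reduction. Put $\mathcal G^2=\{gg':g,g'\in\mathcal G\}$.

**Proposition 1.** *Assume (A1)–(A3). If the VC dimension of $\mathcal G$ is $o(n/\log n)$ and $ED_n(\mathcal G^2)\to0$, then boosting is consistent.*

By Sauer's lemma, the VC dimension of $\mathcal G^2$ is at most ten times that of $\mathcal G$. So (2.2) gives consistency for every $p_n$ when the VC dimension is bounded and $\beta(k)\to0$ uniformly in $n$.

## 4. Dictionaries of Finite VC Dimension

The last conclusion becomes false when $\beta$ is replaced by $\alpha$, and no other estimator restores it.

**Theorem 1.** *Let $0<\lambda<1$.*

*(a) For every $n$ and $\varepsilon>0$ there is a dictionary $\mathcal G$ of VC dimension at most four, together with a finite stationary reversible Markov chain $\{z_t\}$ for each $g\in\mathcal G$, with the following properties. Each chain has $\alpha(k)\le\rho(k)\le\lambda^k$. Every estimator $\hat f$ based on $(z_t,g(z_t))$, $t\le n$, satisfies*

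$$\max_{g\in\mathcal G}E_g\big(\hat f(z)-g(z)\big)^2\ge1-\varepsilon .$$

*(b) For every sequence $r_n\to0$ there are a countable class $\mathcal H$ of VC dimension at most two and one stationary process with $\alpha(k)\le\rho(k)\le\lambda^k$ such that $\Pr(D_n(\mathcal H)\ge r_n)\to1$.*

The proof is in Section 8.2. In (a) there is one response, one active predictor and no noise. The estimator $\hat f=0$ has risk one, so the data are essentially useless. The estimator may use the dictionary, but it is not told which chain generated the data. A disjoint union of the dictionaries gives a single class that works for all $n$ and $\varepsilon$.

Part (b) shows that the central limit theorem of Arcones and Yu (1994) for VC classes does not extend to geometric $\alpha$- or $\rho$-mixing. It also shows that maximal inequalities based on uniform entropy under geometric strong mixing, as considered by Alvarez and Pinto (2023), can yield a rate only under further assumptions.

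**Remark 1.** Lutz and Bühlmann (2006) mention classification with very many categories as a source of large $q$. There the failure persists when the chain is known. Section 8.2 gives a family of multi-category rules such that, for each rule $h$, the agreement sets $\{h'=h\}$ have VC dimension at most three. For independent noise-free data, any rule in the family that fits the sample therefore has error $O_P(\log n/n)$. For a known chain as in Theorem 1, every method has worst-case error at least $(1-\varepsilon)/2$.

## 5. Linear Classifiers as Base Procedure

The dictionaries of Theorem 1 are built for the purpose. For standard ones we need a mixing process on a standard sample space. Identify the cube $\{0,1\}^d$ with the vector space $\mathbb F_2^d$.

**Theorem 2.** *For every $a>0$ there are $c>0$ and $d_0$ with the following property. For each $d\ge d_0$ there is a stationary process, uniformly distributed on $\{0,1\}^d$ and with $\alpha(k)\le k^{-a}$ for all $k\ge1$, such that for $n\le e^{c\sqrt d}$,*

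$$\Pr\big(\dim\operatorname{span}(z_1,\dots,z_n)\le d/2\big)\ge1-e^{-c\sqrt d}.$$

The proof is in Section 8.3. Independent points span the cube after about $d$ steps. Here a random subspace contains the entire sample. The difficulty is that the past and the future must not both be able to identify that subspace, or any other persistent feature, since this would contradict mixing.

**Corollary 1.** *Take the process of Theorem 2, known to the statistician, with $d$ sufficiently large and $n\le e^{c\sqrt d}$. Let $y_t=f(z_t)$, where $f$ is one of the functions $\chi_w(z)=(-1)^{\langle w,z\rangle}$, $w\in\mathbb F_2^d$.*

*(a) Each such $f$ is a combination of linear classifiers with coefficient $\ell_1$-norm at most $d+1$. Every estimator has $E(\hat f(z)-f(z))^2\ge1-2e^{-c\sqrt d}$ for one of them.*

*(b) For every method of classification there is such an $f$ for which the expected error exceeds that of the best linear classifier by at least $1/(3\sqrt d)$.*

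*(c) If $d=sb$ with integers $s,b$, there are $s(2^b-1)$ binary features of $z$ such that (b) holds with excess $1/(3\sqrt s)$ relative to linear classifiers using at most $s$ of these features.*

Take $d=\lceil C(\log n)^2\rceil$. After rescaling $f$ to satisfy (A2), part (a) gives a minimax risk of at least a constant times $(\log n)^{-4}$. Part (b) gives an excess risk of at least a constant times $1/\log n$. By (c), with $b=\lfloor\frac12\log_2n\rfloor$, the latter bound also holds with at most $n$ features and sparsity $O(\log n)$. Under $\beta$-mixing with the same coefficients, (2.2) gives polynomial rates in all three problems.

## 6. Consistency for Dictionaries of Finite Littlestone Dimension

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mathcal H$ be a countable class with $\operatorname{Ldim}\mathcal H\le d$, where $d\ge1$. Let $0<\varepsilon<1$ and $M=(2d)^{Cd/\varepsilon^2}$. For every stationary process,*

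$$\alpha(k)\le1/M\quad\text{and}\quad n\ge kM\qquad\text{imply}\qquad ED_n(\mathcal H)\le\varepsilon .$$

The proof is in Section 8.5. The bound depends neither on $P$ nor on the size or bracketing numbers of $\mathcal H$. It applies, for example, to all hyperplanes of a $d$-dimensional space over a finite field, uniformly in the field. Rakhlin, Sridharan and Tewari (2015) showed that Littlestone dimension governs uniform laws for martingales. Their averages are centered at conditional means, whereas Theorem 3 centers at the stationary mean.

**Corollary 2.** *Assume (A1)–(A3) and $\operatorname{Ldim}\mathcal G\le d_n$. Boosting is consistent, whatever the growth of $p_n$, in each of the following cases:*

*(a) $d_n$ is bounded and $\alpha(k)\to0$ uniformly in $n$;*

*(b) $d_n\log(2d_n)=o(\log n)$ and $\alpha(k)\le Ak^{-a}$ for fixed $A,a>0$.*

**Remark 2.** The dictionary $\{\chi_w\}$ has Littlestone dimension $d$. By Corollary 1(a), case (b) fails for every estimator when $d_n=\lceil C(\log n)^2\rceil$ with $C$ large. For fixed small accuracy and $\alpha(k)\le k^{-a}$, the worst-case sample size for Littlestone dimension $d$ therefore lies between $\exp(c\sqrt d)$ and $\exp(Cd\log d)$.

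## 7. Conclusions

Strong mixing and $\beta$-mixing lead to different theories of estimation with large dictionaries. A class that is easy for independent data can be impossible to learn uniformly under geometric strong mixing. Under polynomial strong mixing, even linear classification has superpolynomial sample complexity. Consistency of multivariate $L_2$Boosting does carry over, for any number of predictors, when the Littlestone dimension is bounded.

We have not characterized the dictionaries for which it carries over. Finite Littlestone dimension is not necessary, since thresholds on the real line can be handled by bracketing. The gap in Remark 2 also remains open.

## 8. Proofs

### 8.1. Proof of Proposition 1

Let $\hat{\mathbf V}=\mathbf X^T\mathbf X/n$ and $\mathbf V=E\hat{\mathbf V}$. Let $\xi$ be the largest absolute entry of $\hat{\mathbf V}-\mathbf V$ and $\mathbf X^T\mathbf E/n$. If $v$ is the VC dimension, $\mathbf X$ has at most $(n+1)^v$ distinct columns. Conditioning on $\mathbf X$ and using (A1),

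$$E\xi\le2ED_n(\mathcal G^2)+C\sqrt{\{v\log(n+1)+\log(2q)\}/n}\to0.$$

The rest is a form of the argument of Jones (1987). Put $\boldsymbol\Delta_m=\mathbf B-\hat{\mathbf B}^{(m)}$ and $R_m=\operatorname{tr}(\boldsymbol\Delta_m^T\hat{\mathbf V}\boldsymbol\Delta_m\boldsymbol\Omega)$, and let $c_m$ be the maximum in Step 2. The entries of $\mathbf G-\hat{\mathbf V}\boldsymbol\Delta_{m-1}\boldsymbol\Omega$ are at most $C\xi$ in absolute value. Expanding the square and applying Hölder's inequality give, respectively,

$$R_m\le R_{m-1}-\nu c_m^2/2+C\xi^2,\qquad R_{m-1}\le C\|\boldsymbol\Delta_{m-1}\|_1(c_m+\xi).$$

Let $M\ge2$ and suppose $M\xi\le1$. Since $R_0\le C$, we have $\sum_{m\le M}c_m^2\le C$. Hence $\|\boldsymbol\Delta_m\|_1\le C\sqrt{m+1}$ for $m\le M$, and $mc_m^2\le C/\log M$ for some $m\le M$. Use the second inequality at this $m$ and the first one thereafter. This gives $R_M\le C(\log M)^{-1/2}+CM\xi$.

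Replacing $\hat{\mathbf V}$ by $\mathbf V$ costs at most $C\xi\|\boldsymbol\Delta_M\|_1^2\le CM\xi$. Any $m_n\to\infty$ with $m_nE\xi\to0$ therefore works. ∎

### 8.2. Proof of Theorem 1

**The graph.** For arbitrarily large $D$, there are finite connected $D$-regular graphs of arbitrarily large girth whose adjacency eigenvalues other than $D$ have modulus at most $2\sqrt{D-1}$ (Lubotzky, Phillips and Sarnak (1988)). Take $D\ge4/\lambda^2$ and girth greater than $2n$. The stationary simple random walk $\{W_t\}$ has $\rho(k)\le\lambda^k$.

A *path* will have exactly $n$ vertices. The girth condition gives:

(P) If $v_2$ lies between $v_1$ and $v_3$ on a path, then every path containing $v_1$ and $v_3$ contains $v_2$.

Call two vertices *close* if their distance is less than $n$. Let $\mathcal E$ consist of the pairs $e=(\gamma,u)$, where $\gamma$ is a path and $u$ is a vertex close to no vertex of $\gamma$. Write $[e]=\gamma\cup\{u\}$.

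Let $U$ be an independent uniform vertex. The walk backtracks before time $n$ with probability at most $n/D$, and at most $nD^n$ vertices are close to a vertex of a given path. Choosing first $D$ and then the graph large, we obtain

$$\Pr\big((\{W_1,\dots,W_n\},U)\in\mathcal E\big)\ge1-\varepsilon.\tag{8.1}$$

**The dictionary.** We attach bits to vertices, as in the covering construction of Hodkinson and Otto (2003). For $\theta\in\{0,1\}^{\mathcal E}$ and a vertex $v$, define

$$\phi_\theta(v)=\big(v,(\theta_e)_{e:\,v\notin[e]}\big),\qquad b_\theta(v)=\sum_{\gamma:\,(\gamma,v)\in\mathcal E}\theta_{(\gamma,v)}\pmod 2.$$

The sample space consists of all points $\phi_\theta(v)$. Let $g_\theta=1$ on $H_\theta=\{\phi_\theta(v):b_\theta(v)=1\}$, and $g_\theta=-1$ elsewhere. With $g_\theta$ we associate the chain $z_t=\phi_\theta(W_t)$, a relabeling of the walk. To make the $g_\theta$ distinct, add to each $H_\theta$ one new point of its own. Such a point has probability zero and belongs to no shattered set of size two or more.

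Suppose five points are shattered. They lie in some $H_\theta$, so they equal $\phi_\theta(T)$ for a set $T$ of five vertices. If $\phi_\theta(v)\in H_{\theta'}$, then $v\in[e]$ for every $e$ with $\theta'_e\ne\theta_e$. Every triple in $T$ is picked out by some $\theta'\ne\theta$, and so lies in some $[e]$. Thus every triple contains either one or three close pairs.

It follows that closeness is an equivalence relation on $T$ with at most two classes. One class contains three vertices $v_1,v_2,v_3$. They lie on a path, say with $v_2$ in the middle.

Let $H_{\theta'}$ contain $\phi_\theta(v_1)$ and $\phi_\theta(v_3)$. For each $e=(\gamma,u)$ with $\theta'_e\ne\theta_e$, the close vertices $v_1,v_3$ lie in $[e]$, hence on $\gamma$. By (P), so does $v_2$. Therefore $\phi_{\theta'}(v_2)=\phi_\theta(v_2)$ and $b_{\theta'}(v_2)=b_\theta(v_2)=1$. So $H_{\theta'}$ also contains $\phi_\theta(v_2)$, which contradicts shattering.

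**The risk.** Draw $\theta$ uniformly and write the new point as $z=\phi_\theta(U)$. Condition on $W_1,\dots,W_n,U$, and suppose they form a pair $e\in\mathcal E$. Flipping $\theta_e$ changes none of $z_1,\dots,z_n,z$ and none of the observed responses. It does change the sign of $g_\theta(z)$. The conditional mean squared error is therefore at least one, and (8.1) proves (a).

**Part (b).** Choose increasing integers $n_0,n_1,\dots$ such that $n_{i-1}\ge4^i$ and $r_n\le2^{-i-2}$ for $n>n_{i-1}$. For $i\ge1$, take a graph as above for paths of $n_i$ vertices, with $\varepsilon=1/i$ and at least $4n_i$ vertices. Let $\mathcal H$ consist of all these paths in the disjoint union of the graphs. By (P), its VC dimension is at most two.

Run independent walks $W^{(i)}$ on the graphs. Independently, draw i.i.d. $I_t$ with $\Pr(I_t=i)=2^{-i}$, and set $z_t=W_t^{(I_t)}$. Section 2.1 gives $\rho(k)\le\lambda^k$.

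Let $n_{i-1}<n\le n_i$. With probability at least $1-1/i$, the first $n_i$ positions of $W^{(i)}$ form a path $\gamma$. Then $P\gamma\le2^{-i-2}$, while $P_n\gamma$ is the proportion of $t\le n$ with $I_t=i$. By Chebyshev's inequality, this proportion is at least $2^{-i-1}$ with probability at least $1-2^{2-i}$. This proves (b). ∎

**Proof of Remark 1.** Use the walk itself as covariate. Give each path a bit $\theta_\gamma$, and assign to $v$ the category $h_\theta(v)=(\theta_\gamma)_{\gamma\not\ni v}$. Two different rules agree exactly on an intersection of paths. If agreement sets shattered four vertices, three of them would lie on a path, and (P) would give a contradiction. Flipping the bit of the observed path preserves the data and changes the category of every vertex off that path. Now apply (8.1). ∎

### 8.3. Proof of Theorem 2

A *flag* is a sequence $F=(F^0\subset F^1\subset\dots\subset F^d)$ of subspaces of $\mathbb F_2^d$ with $\dim F^s=s$. An *update at level* $s\in\{1,\dots,d-1\}$ replaces $F^s$ by a uniform choice among the three subspaces strictly between $F^{s-1}$ and $F^{s+1}$. Its transition operator is an orthogonal projection in $L_2$ of the uniform law on flags.

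We shall update high levels very rarely and observe only $F^1$.

**A contraction bound**

For a finite word $\sigma$ of levels, let $K_\sigma$ be the transition operator of the corresponding updates. Let $\|K_\sigma\|_0$ be its norm on functions of mean zero. Put $\kappa=2\sqrt2/3<1$.

**Lemma 1.** *Suppose that, for each level $s$, the word $\sigma$ has $m$ disjoint segments, each containing all levels in $[s-m,s+m]\cap[1,d-1]$. Then $\|K_\sigma\|_0\le\kappa^{m/2}$.*

The proof combines the relation between flags and biased card shuffling (Diaconis and Ram (2000)) with the monotone coupling and exponential height function used for such shuffles (see Labbé and Lacoin (2019)).

**Proof.** Fix a flag $G$ and put $r_{is}(F)=\dim(G^i\cap F^s)$. Consider an update at level $s$. The image of $G^i\cap F^{s+1}$ in the plane $F^{s+1}/F^{s-1}$ has dimension $r_{i,s+1}-r_{i,s-1}$. These images increase with $i$ from zero to the whole plane, by at most one dimension at a time. So exactly one line occurs among them.

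The update chooses this line with probability $1/3$. Simultaneously for all $i$, the new value of $r_{is}$ is

$$\min(r_{i,s-1}+1,\ r_{i,s+1})\ \text{ if it does},\qquad\max(r_{i,s-1},\ r_{i,s+1}-1)\ \text{ otherwise}.\tag{8.2}$$

Checking the cases $r_{i,s+1}-r_{i,s-1}=0,1,2$ shows that the new value of $2^{r_{is}}$ has conditional mean

$$\tfrac23\,2^{r_{i,s-1}}+\tfrac13\,2^{r_{i,s+1}}.\tag{8.3}$$

Run a chain $F$ from $G$ and a chain $\tilde F$ from the uniform law, using the same alternative in (8.2) at each update. Initially $r(F)\ge r(\tilde F)$ entrywise. Both maps in (8.2) are monotone, so this order persists. Define

$$u_s=2^{-s/2}\sum_iE\big[2^{r_{is}(F)}-2^{r_{is}(\tilde F)}\big]\ge0.$$

Then $u_0=u_d=0$. By (8.3), an update at level $s$ replaces $u_s$ by $\kappa(u_{s-1}+u_{s+1})/2$. In particular, $\max_su_s$ never increases.

Let $u^*$ be this maximum before $\sigma$ is applied, and fix $s$. We claim that, from the end of the $j$th segment for $s$ onwards, $u_{s'}\le\kappa^ju^*$ whenever $|s'-s|\le m-j$. This is clear for $j=0$. If it holds for $j$, every later update at a level within $m-j-1$ of $s$ produces a value at most $\kappa^{j+1}u^*$, and the next segment updates all those levels. This proves the claim. Thus $\sigma$ reduces the maximum by the factor $\kappa^m$.

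Now apply $\sigma$ followed by its reversal, $N$ times. The transition operator is $(K_\sigma K_\sigma^*)^N$. The array $r(F)$ determines whether $F=G$, so

$$\Pr(F=G)-\Pr(\tilde F=G)\le\Pr\big(r(F)\ne r(\tilde F)\big)\le\sum_s2^{s/2}u_s\le C_d\kappa^{mN}.$$

Summing over $G$ gives

$$\|K_\sigma\|_0^{2N}\le\operatorname{tr}\big[(K_\sigma K_\sigma^*)^N\big]-1\le C_d'\kappa^{mN}.$$

Take $2N$th roots and let $N\to\infty$. ∎

**The process**

Let $m\ge1$ be an integer and $L=10m$. Let $J=\{J_t\}_{t\in\mathbb Z}$ be i.i.d. on $\{1,\dots,d-1\}$, with

$$\Pr(J_t\ge s)=2^{-(s-1)/L},\qquad1\le s\le d-1.$$

Given $J$, let $\{F_t\}$ be the Markov chain with uniform marginals in which $F_t$ arises from $F_{t-1}$ by the *sweep* of updates $J_t,J_t-1,\dots,1$. Unconditionally it is stationary. Let $z_t$ be the nonzero vector of $F^1_{Lt}$, and put $R=2^{d/L}$.

**Lemma 2.** *The process $\{z_t\}$ satisfies, for all $k\ge1$,*

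$$\alpha(k)\le\min\big\{\kappa^{m/2}+de^{-2m},\ e^{-k/(4R)}\big\}.$$

**Proof.** Let $\tau=Lk$, $A\in\sigma(F_t;t\le0)$ and $A'\in\sigma(F^1_t;t\ge\tau)$. Given $J$, every $F_t$ is uniform. Hence $\Pr(A\mid J)$ depends only on $(J_t)_{t\le0}$, and $\Pr(A'\mid J)$ only on $(J_t)_{t>\tau}$. These are independent, so

$$\operatorname{Cov}(1_A,1_{A'})=E\operatorname{Cov}(1_A,1_{A'}\mid J).\tag{8.4}$$

By the Markov property, the conditional covariance is bounded in absolute value by the norm $\|\cdot\|_0$ of the sweeps at times $1,\dots,\tau$. Each sweep covers all levels with probability at least $1/R$. It then has norm at most $\sqrt\kappa$, by Lemma 1 with one segment. So (8.4) is at most $\exp\{-(1-\sqrt\kappa)Lk/R\}\le e^{-k/(4R)}$ in absolute value.

For the other bound, we move updates from the future into the gap without changing any observation. Put $\tau_1=\tau$ and

$$\tau_i=\min\{t>\tau_{i-1}:J_t\ge i\},\qquad2\le i\le d-1.$$

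Call an update *movable* if it belongs to the sweep at some $\tau_i$ and its level exceeds $i$. Consider such an update. Every non-movable update that precedes it, from time $\tau$ on, has level at most $i-1$. The two levels differ by at least two, so neither update reads the subspace that the other writes.

We may therefore perform all movable updates, in their original order and with their original randomness, immediately after time $\tau-1$. None has level one, and the values $F^1_t$, $t\ge\tau$, are unchanged.

Let $\sigma$ consist of the sweeps at times $1,\dots,\tau-1$ followed by the movable updates. Given $J$ and $(F_t)_{t\le0}$, the probability of $A'$ is then $K_\sigma\psi(F_0)$ for a function $0\le\psi\le1$ depending on $J$. Thus

$$|\operatorname{Cov}(1_A,1_{A'}\mid J)|\le\|K_\sigma\|_0.\tag{8.5}$$

Set $T_i=J_{\tau-1+i}$ for $2-\tau\le i\le0$, and $T_i=J_{\tau_i}$ for $1\le i\le d-1$. The word $\sigma$ is a concatenation of segments indexed by $i$. Segment $i$ contains the levels $s$ with $\max(i,0)<s\le T_i$. The $T_i$ are independent, and for $i\ge1$ the law of $T_i$ is that of $J_0$ given $J_0\ge i$. Call segment $i$ *long* if $T_i\ge\min(i+L,d-1)$. Each segment is long with probability at least $1/2$.

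Fix a level $s$. Since $\tau\ge L$, all $8m$ indices with $s+m-L\le i\le s-m-1$ occur. A long segment with such an index contains all levels in $[s-m,s+m]\cap[1,d-1]$. By Hoeffding's inequality, fewer than $m$ of these segments are long with probability at most $e^{-2m}$. So Lemma 1 applies to $\sigma$ except with probability $de^{-2m}$. Now use (8.4) and (8.5). ∎

**Choice of the parameters**

Take $m=\lceil\sqrt{8ad}\,\rceil$ and $d$ large. Then $R$ is large, and $2a\log R\le2ad/(10m)\le m/40$. Also $\sqrt\kappa<e^{-1/40}$. For $k\le R^2$, Lemma 2 gives

$$\alpha(k)\le e^{-m/40}\le R^{-2a}\le k^{-a}.$$

For $k>R^2$, it gives $\alpha(k)\le e^{-\sqrt k/4}\le k^{-a}$.

Let $s=\lfloor d/2\rfloor$. If $J_t<s$ for $1\le t\le Ln$, then $z_1,\dots,z_n\in F_0^s$. This condition fails with probability at most $Ln2^{-(s-1)/L}\le ne^{-2c\sqrt d}$, for some $c=c(a)>0$.

Finally, $z_t$ is uniform on the nonzero vectors. Replace each $z_t$ independently by zero with probability $2^{-d}$. This makes it uniform on the cube, and increases neither $\alpha(k)$ nor the span. ∎

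### 8.4. Proof of Corollary 1

Draw $w$ uniformly. If $z$ lies outside the span of the sample, then $\chi_w(z)$ is a fair sign given $z$ and the data. The contrary event has probability at most $2^{-d/2}+e^{-c\sqrt d}\le2e^{-c\sqrt d}$. On average over $w$, every estimator therefore has squared error at least $1-2e^{-c\sqrt d}$. Likewise, every classifier has error at least $1/2-e^{-c\sqrt d}$.

With the integer sum $S=\sum_jw_jz_j$,

$$\chi_w(z)=1+\sum_{i=1}^d(-1)^i\{1+\operatorname{sign}(S-i+1/2)\}.$$

The constant term is zero or one, which proves (a).

For (c), divide the coordinates into $s$ blocks of length $b$. Take as features all nonconstant $\chi_{w'}$ with $w'$ supported in one block. Then $\chi_w$ is a product of $l\le s$ features, which are independent fair signs. If $l=0$, a constant classifier makes no error.

Otherwise we use the correlation between parity and majority, as in Kalai, Klivans, Mansour and Servedio (2008). Let $S$ now count the negative factors, and let $j=\lfloor(l-1)/2\rfloor$. Since $\sum_{i\le j}(-1)^i\binom li=(-1)^j\binom{l-1}j$,

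$$\big|E[(-1)^S\operatorname{sign}(S-j-1/2)]\big|=2^{1-l}\binom{l-1}{j}\ge(2l)^{-1/2}.$$

Some linear classifier in these $l$ features thus has error at most $1/2-(8s)^{-1/2}$. The average excess is at least $(8s)^{-1/2}-e^{-c\sqrt d}\ge1/(3\sqrt s)$ for large $d$. Part (b) is the case $b=1$. ∎

### 8.5. Proof of Theorem 3

By monotone convergence we may assume that $\mathcal H$ is finite. Passing to its atoms, we may also assume that the sample space is finite. Functions now take values in $\{0,1\}$.

We first enlarge $\mathcal H$ and perturb the deviation so that it always has few near-maximizers. We then show that two adjacent stretches of data share a near-maximizer. Mixing prevents a shared one from having a large deviation.

**Few near-maximizers**

The construction adapts the irreducible classes of Ghazi, Golowich, Kumar and Manurangsi (2021); see also Lyu (2025). Fix $0<\delta<1$.

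By the VC bound for independent samples, there is an integer $r\le Cd/\delta^2$ with the following property. For every class of VC dimension at most $d$ and all probability measures $P,Q$, there is a set $T_0$ of at most $r$ points such that members $f,f'$ agreeing on $T_0$ satisfy

$$|Pf-Pf'|+|Qf-Qf'|\le\delta/4.\tag{8.6}$$

For any function $f$ and set $T$, let $\mathcal H[f,T]=\{h\in\mathcal H:h=f\text{ on }T\}$. For $0\le\ell\le d+1$, put $s_\ell=(d+1-\ell)(r+d+1)$ and

$$\mathcal H_\ell=\{f:\operatorname{Ldim}\mathcal H[f,T]\ge\ell\text{ whenever }|T|\le s_\ell\}.$$

Then $\mathcal H\subset\mathcal H_0$ and $\mathcal H_{d+1}=\emptyset$. On any $d+1$ points, each member of $\bigcup_\ell\mathcal H_\ell$ agrees with a member of $\mathcal H$. So this union has VC dimension at most $d$.

For pairs $(\ell,f)$ with $f\in\mathcal H_\ell$, define

$$S_Q(\ell,f)=Qf-Pf+\ell\delta,\qquad\Psi(Q)=\max_{\ell,f}S_Q(\ell,f).$$

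Let $\mathcal L(Q)$ be the set of pairs with $S_Q(\ell,f)\ge\Psi(Q)-\delta/2$.

**Lemma 3.** *For every $Q$, $\ |\mathcal L(Q)|\le N:=(d+1)(r+1)^d(s_0+1)^d$.*

**Proof.** For nonempty $\mathcal V\subset\mathcal H$, let $\varphi_{\mathcal V}(x)$ be a label $y$ maximizing $\operatorname{Ldim}\{h\in\mathcal V:h(x)=y\}$, with ties broken by a fixed rule. Restricting $\mathcal V$ to the other label at $x$ lowers its dimension, by the definition of $\operatorname{Ldim}$.

Take $T_0$ as in (8.6) for the union of the $\mathcal H_\ell$. Fix $\ell$ and a labeling of $T_0$ realized by some $(\ell,f)\in\mathcal L(Q)$. By Sauer's lemma there are at most $(d+1)(r+1)^d$ choices.

No function $\varphi$ with this labeling belongs to $\mathcal H_{\ell+1}$. Otherwise (8.6) would give $S_Q(\ell+1,\varphi)\ge\Psi(Q)+\delta/4$. For each such $\varphi$ we can therefore fix a set $T(\varphi)$ with

$$|T(\varphi)|\le s_{\ell+1},\qquad\operatorname{Ldim}\mathcal H[\varphi,T(\varphi)]\le\ell.$$

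We encode each $f\in\mathcal H_\ell$ having the fixed labeling. Start from $T=T_0$ and repeat the following step, in which $\varphi=\varphi_{\mathcal H[f,T]}$. Note that $\varphi=f$ on $T_0$, so $T(\varphi)$ is defined.

- If $f\ne\varphi$ at some point of $T(\varphi)$, record the position of one such point in $T(\varphi)$ and add it to $T$.
- Otherwise add all of $T(\varphi)$ to $T$ and stop.

Each step of the first kind lowers $\operatorname{Ldim}\mathcal H[f,T]$. This dimension is nonnegative while $|T|\le r+d+1\le s_\ell$, so there are at most $d$ such steps.

At the end, $|T|\le r+d+s_{\ell+1}=s_\ell-1$ and $\operatorname{Ldim}\mathcal H[f,T]\le\ell$. Since $f\in\mathcal H_\ell$, we also have $\operatorname{Ldim}\mathcal H[f,T\cup\{x\}]\ge\ell$ for every $x$. Hence $f=\varphi_{\mathcal H[f,T]}$. The record determines $T$ and the values of $f$ on it, and therefore determines $f$. There are at most $(s_0+1)^d$ records. ∎

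**A shared near-maximizer**

Take $\delta=\varepsilon/d$, so that $-1\le\Psi\le2$. Assume $\alpha(k)\le\varepsilon^3/N^2$. Let $Q_j$ and $Q'_j$ be the empirical measures of $z_{kt}$ over $1\le t\le2^j$ and over $2^j<t\le2^{j+1}$. As $\Psi$ is convex,

$$\Delta_j=\tfrac12\Psi(Q_j)+\tfrac12\Psi(Q'_j)-\Psi(Q_{j+1})\ge0.$$

By stationarity, $E\Delta_j=E\Psi(Q_j)-E\Psi(Q_{j+1})$, so $\sum_jE\Delta_j\le3$. Put $j_0=\lceil\log_2(N/\varepsilon^3)\rceil$ and $K=\lceil12d/\varepsilon^2\rceil$. For some $j_0\le j<j_0+K$ we have $E\Delta_j\le3/K$, and hence

$$\Pr(\Delta_j>\delta/4)\le\varepsilon.\tag{8.7}$$

Fix this $j$. The shortfalls of a maximizer of $S_{Q_{j+1}}$ from $\Psi(Q_j)$ and from $\Psi(Q'_j)$ are nonnegative and add up to $2\Delta_j$. If $\Delta_j\le\delta/4$, this maximizer therefore belongs to both $\mathcal L(Q_j)$ and $\mathcal L(Q'_j)$.

**The use of mixing**

Let $U$ and $U'$ be discrete variables determined by $Q_j$ and $Q'_j$, respectively. Assign independent fair signs $\eta(u)$ to their possible values. Averaging the bound $\operatorname{Cov}(\eta(U),\eta(U')\mid\eta)\le4\alpha(k)$ over these signs gives

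$$\Pr(U=U')\le4\alpha(k)+\sum_u\Pr(U=u)\Pr(U'=u).\tag{8.8}$$

Let $\mathcal B$ consist of the pairs $(\ell,f)\in\mathcal L(Q'_j)$ with $Q'_jf-Pf>\varepsilon$. For fixed $f$, the variance of $Q'_jf$ is at most $2^{-j}+\alpha(k)$. By Chebyshev's inequality, a fixed pair lies in $\mathcal B$ with probability at most $2\varepsilon/N$.

List $\mathcal L(Q_j)$ and $\mathcal B$ in $N$ places each, padding the two lists with different dummy symbols. Summing (8.8) over all pairs of places yields

$$\Pr\big(\mathcal L(Q_j)\cap\mathcal B\ne\emptyset\big)\le4N^2\alpha(k)+2\varepsilon\le6\varepsilon.\tag{8.9}$$

Outside the events in (8.7) and (8.9), some member of $\mathcal L(Q'_j)$ is not in $\mathcal B$. Then

$$\sup_{h\in\mathcal H}(Q'_jh-Ph)\le\Psi(Q'_j)\le\varepsilon+d\delta+\delta/2\le3\varepsilon.$$

The positive part of this supremum thus has mean at most $10\varepsilon$.

The average of the $n$ time shifts of $Q'_j$ by $1,\dots,n$ differs from $P_n$, on every set, by at most $k2^{j_0+K}/n$. Applying the same argument to the complements of the sets in $\mathcal H$, we obtain

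$$ED_n(\mathcal H)\le20\varepsilon+2k2^{j_0+K}/n.$$

Finally, $\log N\le Cd\log(2d/\varepsilon)$. So both $N^2/\varepsilon^3$ and $2^{j_0+K}/\varepsilon$ are at most $(2d)^{C'd/\varepsilon^2}$. Replacing $\varepsilon$ by $\varepsilon/22$ completes the proof. ∎

### 8.6. Proof of Corollary 2

Let $\operatorname{Ldim}\mathcal G\le d$ and $D\ge d\ge1$. There are at most $(eD/d)^d$ rules which label sequentially presented points, such that on any sequence of $D$ points each $g\in\mathcal G$ is reproduced by one of them (Ben-David, Pál and Shalev-Shwartz (2009)). Products of two rules do the same for $\mathcal G^2$.

A rule follows only one branch of a tree. A tree of depth $D$ realized by $\mathcal G^2$ thus forces $2^D\le(eD/d)^{2d}$, which fails for $D=10d$. Hence $\operatorname{Ldim}\mathcal G^2<10d$.

Fix $\varepsilon$ and apply Theorem 3 to $\mathcal G^2$ with $k=\lfloor\sqrt n\rfloor$. The number $M$ is bounded in case (a) and is $n^{o(1)}$ in case (b). In both cases the hypotheses hold for large $n$. So $ED_n(\mathcal G^2)\to0$, and Proposition 1 applies. ∎

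## References

Adams, T. M. and Nobel, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* **38**, 1345-1367.

Aldous, D. and Vazirani, U. (1995). A Markovian extension of Valiant's learning model. *Inform. and Comput.* **117**, 181-186.

Alvarez, L. and Pinto, C. (2023). A maximal inequality for local empirical processes under weak dependence. arXiv:2307.01328.

Andrews, D. W. K. and Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *Internat. Statist. Rev.* **62**, 119-132.

Arcones, M. A. and Yu, B. (1994). Central limit theorems for empirical and U-processes of stationary mixing sequences. *J. Theoret. Probab.* **7**, 47-71.

Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. *Proc. 22nd Conference on Learning Theory*.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2**, 107-144.

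Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* **34**, 559-583.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dehling, H. (1983). A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete* **62**, 39-42.

Diaconis, P. and Ram, A. (2000). Analysis of systematic scan Metropolis algorithms using Iwahori–Hecke algebra techniques. *Michigan Math. J.* **48**, 157-190.

Gamarnik, D. (2003). Extension of the PAC framework to finite and countable Markov chains. *IEEE Trans. Inform. Theory* **49**, 338-345.

Ghazi, B., Golowich, N., Kumar, R. and Manurangsi, P. (2021). Sample-efficient proper PAC learning with approximate differential privacy. *Proc. 53rd ACM Symposium on Theory of Computing*.

Hodkinson, I. and Otto, M. (2003). Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bull. Symbolic Logic* **9**, 387-405.

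Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* **15**, 880-882.

Kalai, A. T., Klivans, A. R., Mansour, Y. and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* **37**, 1777-1805.

Labbé, C. and Lacoin, H. (2019). Cutoff phenomenon for the asymmetric simple exclusion process and the biased card shuffling. *Ann. Probab.* **47**, 1541-1586.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2**, 285-318.

Lozano, A. C., Kulkarni, S. R. and Schapire, R. E. (2006). Convergence and consistency of regularized boosting algorithms with stationary β-mixing observations. *Advances in Neural Information Processing Systems* **18**.

Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica* **8**, 261-277.

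Lutz, R. W. and Bühlmann, P. (2006). Boosting for high-multivariate responses in high-dimensional linear regression. *Statist. Sinica* **16**, 471-494.

Lyu, X. (2025). Private learning of Littlestone classes, revisited. Preprint.

Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* **17**, 169-172.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161**, 111-153.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Scholze, F. A. and Steland, A. (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

*The empirical process of strongly mixing data* (2026). arXiv:2612.26461.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

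Vidyasagar, M. (2003). *Learning and Generalisation.* 2nd edition. Springer, London.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22**, 94-116.
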